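# Sharp honest critical values for block-size confidence intervals in multiple isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Han and Zhang normalized the error of the block isotonic estimator by the size of its fitted block. They showed that one critical value then gives asymptotic coverage at all the local smoothness levels in their theory. We determine how much further a recalibration of this critical value can go. Throughout, the design is a balanced lattice of $n$ points in $[0,1]^d$, and the errors are Gaussian with known variance.

Let $d\ge2$ and $\beta>0$, and fix any confidence level. The smallest critical value that guarantees coverage at the centre of the cube over a ball of monotone $\beta$-Hölder functions is of exact order
$$n^{d/(4\beta+2d)}.$$
With this calibration the interval is never shorter, in order, than a nonadaptive interval that ignores monotonicity. Coverage also fails at fixed functions. For an explicit additive $C^\infty$ function it tends to zero at the centre for every critical value. For each $\epsilon>0$, there is a strictly increasing $C^\infty$ function for which its limit inferior is zero, for every critical value, at all points outside a set of measure $\epsilon$.

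In $d=1$, by contrast, a critical value of order $1/\delta$ gives finite-sample coverage $1-\delta$ at every design point for every monotone function, and this order is sharp.

## 1. Introduction

### 1.1. Overview

Isotonic regression needs no bandwidth, and much work has gone into confidence intervals (CIs) that need none either. Three lines of research are relevant here.

- (*Univariate inference*) The pointwise limit of the isotonic estimator depends on the local flatness of the regression function [Wri81]. Likelihood ratio tests remove the unknown derivative [BW01]. Limit theory under asymmetric or sample-size dependent flatness, with CIs that are uniformly valid over a regular class, is developed in [MSK23].
- (*Multivariate inference*) The block estimators of [FLN17, DZ20] have a pointwise limit theory [HZ20]. Deng, Han and Zhang [DHZ21] made the limit pivotal by normalizing with the size of a fitted block. Credible intervals based on the block maps are studied in [WG23]. For least squares in additive monotone models, block-size normalization is pivotal above a critical lattice resolution, but not at it [Ren26].
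- (*Honest inference*) A CI is honest over a class if its coverage holds uniformly over that class [Li89]. Under monotonicity, specially designed honest procedures can adapt to the unknown function; see [Düm03, CLX13] for $d=1$ and [KK20] for several covariates.

This paper asks whether the CI of [DHZ21] can be made honest by changing its critical value.

We use the following model. Let $M=2N+1$, $n=M^d$ and $x_0=(1/2,\dots,1/2)$, and observe
$$Y_i=f_0(X_i)+\xi_i,\qquad X_i=x_0+i/M,\qquad i\in\{-N,\dots,N\}^d. \tag{1.1}$$
The errors are i.i.d. $\mathcal N(0,1)$, and $f_0$ belongs to the class $\mathcal F_d$ of coordinate-wise nondecreasing functions on $[0,1]^d$. For $x\in(0,1)^d$, put
$$\hat f_n^-(x)=\max_{u\le x}\min_{v\ge x}\bar Y|_{[u,v]},\qquad \hat f_n^+(x)=\min_{v\ge x}\max_{u\le x}\bar Y|_{[u,v]},$$
where blocks without design points are ignored. Let $\hat u(x)$ attain the first maximum and $\hat v(x)$ the second minimum. Let $n_{\hat u,\hat v}(x)$ count the design points in $[\hat u(x),\hat v(x)]$, and set $\hat f_n=(\hat f_n^-+\hat f_n^+)/2$. The CI of [DHZ21] is
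$$\mathcal I_n(x;c)=\Big[\hat f_n(x)\pm c\big/\sqrt{n_{\hat u,\hat v}(x)}\Big]. \tag{1.2}$$
It covers $f_0(x)$ exactly when
$$T_n(x)\equiv\sqrt{n_{\hat u,\hat v}(x)}\,\big|\hat f_n(x)-f_0(x)\big|\le c.$$
The *honest critical value* of a class $\mathcal G\subset\mathcal F_d$ is
$$c_n(\delta;\mathcal G)=\inf\Big\{c:\ \sup_{f_0\in\mathcal G}\mathbb P_{f_0}\big(T_n(x_0)>c\big)\le\delta\Big\}.$$

Our main results, Theorems 1 and 4, give its order on the monotone Hölder ball $\mathcal F_d(\beta,L)$. For fixed $\delta$ and all large $n$,
$$c_n\big(\delta;\mathcal F_d(\beta,L)\big)\asymp\begin{cases}1/\delta,& d=1,\ \delta\text{ small},\\ n^{d/(4\beta+2d)},& d\ge2,\ \delta\in(0,1).\end{cases}$$
The constants are absolute in the first line and may depend on $d,\beta,L,\delta$ in the second.

The cause of this gap is visible in the example
$$f_0(x)=(x_1-\tfrac12)_+-(\tfrac12-x_2)_+ .$$
The min-max estimator selects a long vertical strip and the max-min estimator a long horizontal strip, both of width about $n^{-1/3}$. Then $\hat v(x_0)$ is at the top of one strip and $\hat u(x_0)$ is at the left end of the other. The block between them holds a fixed fraction of the sample, although the error is of order $n^{-1/3}$. Hence $T_n(x_0)$ grows like $n^{1/6}$. Theorems 2 and 3 show that smoothness does not prevent this, and that the same effect can occur at most points of the cube, along subsequences.

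The lower bounds for $d\ge2$ use the ability of the inner optimization to exploit the noise. This idea comes from the small deviation argument of [HZ20]. Here we need it simultaneously for all outer vertices, with a polynomial failure probability (Lemma 2). The matching upper bound comes from the doubling property of polynomials.

Section 2 treats $d\ge2$ and Section 3 treats $d=1$. Proofs are in the appendices.

### 1.2. Notation

Let $r=\lceil\beta\rceil-1$. The ball $\mathcal F_d(\beta,L)$ consists of the $f\in\mathcal F_d$ whose partial derivatives up to order $r$ are bounded by $L$, and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant $L$.

We write $e_k$ for the $k$th unit vector, $\mathbf 1=(1,\dots,1)$ and $\pi(a)=\prod_ka_k$. For a finite set $B$, $|B|$ is its size, $\xi(B)$ is the sum of the errors over it, and $\bar\xi|_B=\xi(B)/|B|$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$. We write $Z_n\asymp_{\mathbf P}a_n$ if both $Z_n/a_n$ and $a_n/Z_n$ are bounded in probability. Finally, $\psi$ is a fixed nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

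## 2. Confidence interval: Multiple isotonic regression

### 2.1. The theory of [DHZ21]: a review

Suppose that $f_0$ is $C^1$ near $x_0$ with positive partial derivatives. Theorems 1 and 2 of [DHZ21] show that $T_n(x_0)$ has a limit law free of $f_0$, and that $n_{\hat u,\hat v}(x_0)\asymp_{\mathbf P}n^{2/(d+2)}$.

Their theory also covers a family of Taylor-type local expansions, in which the order of flatness may vary with the coordinate. Their Theorem 3 and Proposition 2 show that one critical value, of order $\log^{(d+2)/4}(1/\delta)$, serves all these orders. These are asymptotic statements at a fixed function and a fixed point, and our results do not contradict them.

### 2.2. Honest critical values

**Theorem 1.** *In model (1.1), let $d\ge2$, $\beta,L>0$ and $\delta\in(0,1)$. There is $C=C(d,\beta,L,\delta)$ such that, for all large $n$,*
$$C^{-1}n^{d/(4\beta+2d)}\le c_n\big(\delta;\mathcal F_d(\beta,L)\big)\le C\,n^{d/(4\beta+2d)}.$$

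Since $n_{\hat u,\hat v}\le n$, an honest version of (1.2) has length at least a multiple of $n^{-\beta/(2\beta+d)}$ *for every sample*. Fixed-length linear intervals attain this order over the whole Hölder ball without using monotonicity (cf. [Don94]). Moreover, at a linear function with positive slopes, the honest version has length of order $n^{d/(4\beta+2d)-1/(d+2)}$ in probability. It therefore does not shrink at all when $\beta\le d^2/4$, which includes Lipschitz balls in every $d\ge2$.

**Remark 1.** Adding $n^{-1}\sum_k(x_k-1/2)$ to $f_0$ changes the law of the data by $o(1)$ in total variation. So for $\beta>1$ the lower bound persists on the functions in the ball with positive partial derivatives, although (1.2) can be calibrated to be asymptotically exact at each of them.

One might blame the failure on the fact that $\hat u$ and $\hat v$ come from different optimizations. Let $B^\pm$ be the optimal blocks over which $\hat f_n^\pm(x_0)$ are averages. Normalizing by these blocks does not restore honesty either.

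**Corollary 1.** *In the setting of Theorem 1, there is $\eta>0$ such that, for large $n$, each of the intervals*
$$\Big[\hat f_n^-(x_0)\pm\frac{c}{\sqrt{|B^-|}}\Big],\qquad \Big[\hat f_n^+(x_0)\pm\frac{c}{\sqrt{|B^+|}}\Big],\qquad \Big[\hat f_n(x_0)\pm\frac{c}{\sqrt{|B^-|\wedge|B^+|}}\Big]$$
*needs $c\ge n^\eta$ to have coverage $1-\delta$ over $\mathcal F_d(\beta,L)$.*

The first of these is the alternative considered in [DHZ21, Section 4.3].

**Remark 2.** Honesty can be recovered by also using the gap between the two estimators. Let $n_-$ and $n_+$ count the design points in $[\hat u(x_0),x_0]$ and $[x_0,\hat v(x_0)]$. For $c^2=C_d\log(\delta^{-1}\log n)$, the interval
$$\big[\hat f_n^-(x_0)-c/\sqrt{n_-},\ \hat f_n^+(x_0)+c/\sqrt{n_+}\big]$$
has coverage at least $1-\delta$ over $\mathcal F_d$. Indeed, $\hat f_n^+(x_0)\ge f_0(x_0)+\bar\xi|_{[x_0,\hat v(x_0)]}$, and symmetrically for $\hat f_n^-$. Now apply Lemma 1 below to $O(\log^dn)$ dyadic block shapes. This is the usual multiscale argument, as in [Düm03].

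### 2.3. Failure at a fixed regression function

**Assumption A.** The function $g$ is continuous on $(-\infty,1/2]$, zero on $(-\infty,0]$ and positive on $(0,1/2]$. For some $\kappa>0$, the ratio $g(t)/t^\kappa$ is nondecreasing on $(0,1/2]$. Also, $\log\log(1/g(t))=o(\log(1/t))$ as $t\downarrow0$.

Examples are $t_+^\beta$ and the $C^\infty$ function $\exp(-\log^2t)\mathbf 1_{t>0}$.

**Theorem 2.** *In model (1.1), let $d\ge2$, let $g$ satisfy Assumption A, and let*
$$f_0(x)=\sum_{k<d}g(x_k-\tfrac12)-g(\tfrac12-x_d).$$
*Then $n_{\hat u,\hat v}(x_0)\asymp_{\mathbf P}n$, and $\mathbb P\big(f_0(x_0)\in\mathcal I_n(x_0;c)\big)\to0$ for every $c<\infty$. If $g(t)=t_+^\beta$ with $\beta\ge1/2$, then*
$$T_n(x_0)\asymp_{\mathbf P}n^{(d-1)/(4\beta+2d-2)}.$$

Theorem 2 concerns one point. If we pass to subsequences that may depend on the point, the failure can fill most of the cube.

**Theorem 3.** *In model (1.1), let $d\ge2$ and $\epsilon\in(0,1)$. There is a strictly increasing $H\in C^\infty[0,1]$ such that $f_0(x)=\sum_kH(x_k)$ satisfies*
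$$\liminf_{n\to\infty}\mathbb P\big(f_0(x)\in\mathcal I_n(x;c)\big)=0\qquad\text{for every }c<\infty,$$
*at all $x$ outside a set of Lebesgue measure at most $\epsilon$.*

**Remark 3.** Lemma 3, on which Theorem 3 rests, applies to $f_0\equiv0$ at the point $(1-\tau^2,\dots,1-\tau^2,\tau)$. There the critical value must grow at least like $1/\tau$ as $\tau\downarrow0$. Thus in $d\ge2$ no calibration is valid at all locations, even for a constant function.

## 3. Comparison with the univariate case

In $d=1$ the block $[\hat u,\hat v]$ at a design point is a constant piece of the least squares fit, and none of the above failures of order $n^\eta$ occurs.

**Theorem 4.** *In model (1.1) with $d=1$, there are absolute constants $c,C>0$ with the following properties.*

1. *For every $n$, every $f_0\in\mathcal F_1$, every design point $x$ and every $t>0$, we have $\mathbb P_{f_0}(T_n(x)>t)\le C/t$.*
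2. *For all $\beta,L>0$ and $t\ge10$,*
$$\liminf_{n\to\infty}\ \sup_{f_0\in\mathcal F_1(\beta,L)}\mathbb P_{f_0}(T_n(x_0)>t)\ge c/t.$$

So in $d=1$, recalibration extends the CI of [DHZ21] to all monotone functions and all sample sizes. The price is that the critical value grows like $1/\delta$ rather than like a power of $\log(1/\delta)$.

## Appendix A. Proofs in Section 2

Except in Section A.6, we work at $x_0$, drop it from the notation, and assume $f_0(x_0)=0$. Blocks are recorded by lattice indices as $[-u,v]$ with $u,v\in\{0,\dots,N\}^d$, and the fitted block is $[-\hat u,\hat v]$. Distinct blocks have distinct averages almost surely. We have $\hat f_n^-\le\hat f_n^+$ and, for all $u,v$,
$$\bar Y|_{[-u,\hat v]}\le\hat f_n^+\le\max_{u'}\bar Y|_{[-u',v]}. \tag{A.1}$$
The *reflection* $Y_i\mapsto-Y_{-i}$ exchanges $(\hat f_n^+,\hat v)$ with $(-\hat f_n^-,\hat u)$. We extend the i.i.d. errors to all of $\mathbb Z^d$.

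### A.1. Two lemmas on the errors

Constants in this subsection depend only on $d$. For $a\in(0,\infty)^d$, let $\Xi(a)$ be the supremum of $|\bar\xi|_B|$ over blocks $B\ni0$ whose $k$th side has at least $a_k$ points for every $k$.

**Lemma 1.** *For all $y\ge0$, $\ \mathbb P\big(\Xi(a)>y\,\pi(a)^{-1/2}\big)\le Ce^{-y^2/C}$.*

*Proof.* Fix a block $B_0\ni0$. Splitting into orthants and applying Lévy's inequality once in each coordinate gives
$$\mathbb P\Big(\max_{0\in B\subset B_0}|\xi(B)|>y|B_0|^{1/2}\Big)\le Ce^{-y^2/C}. \tag{A.2}$$
We may assume $a\ge\mathbf 1$ and $y\ge1$. For $j\in\mathbb Z_{\ge0}^d$ with coordinate sum $|j|$, consider the blocks $B\ni0$ whose $k$th side has between $2^{j_k}a_k$ and $2^{j_k+1}a_k$ points. They all lie in one block of size at most $4^d2^{|j|}\pi(a)$. By (A.2), they contribute at most $C\exp(-2^{|j|}y^2/C)$ to the probability. Sum over $j$. ∎

If the coordinates of $a$ are in $\{1,2,4,\dots\}$, define the *cell* $D(a)=\{v:\ a_k\le v_k+1<2a_k\text{ for all }k\}$.

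**Lemma 2.** *There are $C,\gamma>0$ such that the following holds for every cell $D(a)$, every direction $k$ and every $K\ge1$. With probability at least $1-CK^{-\gamma}$, some integer $0\le t\le Ka_k$ satisfies*
$$\min_{v\in D(a)}\bar\xi|_{[-te_k,v]}\ge(K\pi(a))^{-1/2}.$$

*Proof.* Let $t_0=0$ and $t_j=4^ja_k$ for $j\ge1$. Put $E_0(v)=[0,v]$ and $E_j(v)=[-t_je_k,v]\setminus[-t_{j-1}e_k,v]$. For $v\in D(a)$, the size of $E_j(v)$ lies between $\frac34\,4^j\pi(a)$ and $2^d4^j\pi(a)$. The variables
$$Z_j=2^{-j}\pi(a)^{-1/2}\min_{v\in D(a)}\xi(E_j(v))$$
are independent, and (A.2) gives $\mathbb Ee^{|Z_j|}\le C$.

The block $E_j(a-\mathbf 1)$ is contained in every $E_j(v)$. Hence $Z_j$ is the sum of a centred normal variable with variance at least $3/4$ and an independent remainder. By (A.2), the remainder exceeds $-C$ with probability at least $1/2$. So for every $y$ there is $p(y)>0$, depending only on $y$ and $d$, with $\mathbb P(Z_j\ge y)\ge p(y)$.

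Let $R_j=\sum_{l<j}2^{l-j}|Z_l|$. Then
$$\min_{v\in D(a)}\xi([-t_je_k,v])\ge2^j\pi(a)^{1/2}(Z_j-R_j).$$
Take $J=\lfloor\log_4K\rfloor$. By Chernoff's bound, there is a constant $C_1$ such that
$$\sum_{j=1}^JR_j\le\sum_{l<J}|Z_l|\le C_1J$$
outside an event of probability $e^{-J}$. Then at least $J/2$ of the indices $1\le j\le J$ have $R_j\le2C_1$.

Since $R_j$ is determined by $Z_0,\dots,Z_{j-1}$, at each such index the event $Z_j\ge2C_1+2^d$ has conditional probability at least $p=p(2C_1+2^d)$. Hence, outside an event of probability $e^{-J}+(1-p)^{J/2}$, some $1\le j\le J$ has $Z_j-R_j\ge2^d$. As $|[-t_je_k,v]|\le2^d4^j\pi(a)$, the choice $t=t_j$ works. ∎

### A.2. The block estimators at a hinge

Let $g$ satisfy Assumption A and put $G(y)=g(y/M)$. Fix a nonempty proper subset $S\subset\{1,\dots,d\}$ of size $s$, and let $\theta=\kappa/(2\kappa+s)$. For $A\ge1$, define
$$h(A)=\min\{h\ge1:\ G(h)^2h^sA\ge1\},\qquad\omega(A)=\big(h(A)^sA\big)^{-1/2}.$$
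For each fixed $C$, Assumption A gives $G(N/\log^CN)\ge N^{-o(1)}$. Thus, for large $N$,
$$h(A)\le h(1)\le N/\log^CN. \tag{A.3}$$
Also, $G(h(A))\ge\omega(A)$, with equality if $h(A)>1$. For $A\le A'$, we claim that
$$(A'/A)^\theta\le\omega(A)/\omega(A')\le(A'/A)^{1/2}. \tag{A.4}$$
Write $h\ge h'$ for the two widths. The ratio in (A.4) equals $\varrho=(A'/A)^{1/2}(h'/h)^{s/2}$, which proves the upper bound and settles the case $h=h'$. If $h>h'$, then $\varrho\ge G(h)/G(h')\ge(h/h')^\kappa$. Eliminating $h/h'$ gives the lower bound.

Let $w\in[1,N+1]$. To a vector $a$ of side lengths, associate $A=\prod_{k\notin S}a_k$, $h=h(A)$, $\omega=\omega(A)$ and
$$\rho=\max_{k\in S}\Big(\frac{a_k}h\vee\frac h{a_k}\Big),\qquad \lambda=2+\min_{y\in\{w,N+1\}}\max_{k\notin S}\Big|\log\frac{a_k}y\Big|.$$
For a vertex $v$, these quantities are evaluated at $a=v+\mathbf 1$. By (A.4), they vary by bounded factors within a cell. Put $\chi=(d+1)/\gamma+2$, with $\gamma$ from Lemma 2.

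**Proposition 1.** *For each $\delta>0$ there is $C=C(\delta,d,\kappa)$ such that, for large $n$, the following holds with probability at least $1-\delta$. For every $v\in\{0,\dots,N\}^d$ there are $k\in S$ and an integer $0\le t\le N\wedge Ch\lambda^\chi$ such that the average of $\sum_{l\in S}G(i_l)+\xi_i$ over $i\in[-te_k,v]$ is at least*
$$C^{-1}\omega\,\rho^{\theta/2}\lambda^{-\chi}.$$

*Proof.* We argue cell by cell, evaluating all quantities at the index $a$ of the cell $D(a)$. Let $\nu=\pi(a)^{-1/2}$ and $\Gamma=\Gamma_0(\lambda+\log\rho)$, where $\Gamma_0\ge1$. At most $Cy^d$ cells have $\lambda+\log\rho\le y$, so $\sum_a\Gamma^{-d-1}\lesssim\Gamma_0^{-d-1}$.

Let $k\in S$ minimize $a_k$. Apply Lemma 1 with $y=\Gamma$, and Lemma 2 with $K=\Gamma^{\chi-2}$. If $\Gamma_0$ is large, then with probability at least $1-\delta$, every cell has a $t\le\Gamma^{\chi-2}a_k$ such that
$$|\bar\xi|_{[0,v]}|\le\Gamma\nu,\qquad\bar\xi|_{[-te_k,v]}\ge\Gamma^{1-\chi/2}\nu\qquad\text{for all }v\in D(a).$$

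Put $\rho_+=\max_{l\in S}a_l/h$, $\rho_-=h/a_k$ and $R=\rho_+^\kappa\vee(\nu/\omega)$. Since $(\nu/\omega)^2=\prod_{l\in S}(h/a_l)$, we have $R\ge1$ and
$$\rho_-\rho_+^{1-s}\le(\nu/\omega)^2\le\rho_-^s.$$
It follows that $\rho=\rho_+\vee\rho_-\le R^{2+s/\kappa}$, that is, $R\ge\rho^\theta$.

Suppose $\rho_+\ge4$, and let $l\in S$ maximize $a_l$. At least half of the points of $[0,v]$ have $i_l\ge a_l/4\ge h$. The average of $G(i_l)$ over $[0,v]$ is therefore at least $\frac12(\rho_+/4)^\kappa\omega$.

*Case 1: $\rho_+\ge4$ and $\frac12(\rho_+/4)^\kappa\omega\ge2\Gamma\nu$.* Use the block $[0,v]$, that is, replace $t$ by $0$. The average is at least $\frac14(\rho_+/4)^\kappa\omega\ge\Gamma\nu$, and hence at least a multiple of $R\omega$.

*Case 2: otherwise.* Here $R\omega\lesssim\Gamma\nu$; if $\rho_+<4$, this follows from $\nu\ge2^{-s}\omega$. The average over $[-te_k,v]$ is at least $\Gamma^{1-\chi/2}\nu\gtrsim\Gamma^{-\chi}R\omega$. Moreover, $\rho_-\gtrsim(R/\Gamma)^{2/s}$, so
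$$t\le\Gamma^{\chi-2}h/\rho_-\lesssim\Gamma^\chi\rho^{-2\theta/s}h.$$

In both cases the asserted bounds follow from $R\ge\rho^\theta$ and $\Gamma\le\Gamma_0\lambda(1+\log\rho)$. Finally, $\lambda\lesssim\log N$, so (A.3) gives $t\le N$. ∎

We apply this to the function given on the lattice scale by
$$f_0(X_i)=\sum_{k<d}G(i_k)-G(-i_d)+m\,b(i),\qquad b(i)=\psi(i_d/w)\prod_{k<d}\psi(2+i_k/w). \tag{A.5}$$
The same formula with real $i$ defines a member of $\mathcal F_d$ that vanishes at $x_0$. We consider two settings:

- **(I)** $g$ satisfies Assumption A, $m=0$ and $w=N+1$.
- **(II)** $g(t)=L_0t_+^\beta$, $w=\lceil M^{2\beta/(2\beta+d)}\rceil$ and $m=\epsilon w^{-d/2}$, for constants $L_0,\epsilon>0$.

Let $A_*=(N+1)^{d-s}$. Write $(h_+,\omega_+)$ for $(h(A_*),\omega(A_*))$ when $S=\{1,\dots,d-1\}$, and $(h_-,\omega_-)$ for the same pair when $S=\{d\}$.

**Proposition 2.** *Fix $\delta>0$. In setting (I), and in setting (II) with $\epsilon$ small enough, there is $C$ such that for large $n$, with probability at least $1-\delta$, all the ratios*
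$$\frac{\hat f_n^+-m}{\omega_+},\quad\frac{-\hat f_n^-}{\omega_-},\quad\frac{\hat v_k+1}{h_+},\quad\frac{\hat v_d+1}N,\quad\frac{\hat u_k+1}N,\quad\frac{\hat u_d+1}{h_-}\qquad(k<d)$$
*lie in $[1/C,C]$. In particular, $n_{\hat u,\hat v}\gtrsim n$ on this event.*

*Proof.* We use Proposition 1 twice: for the data with $S=\{1,\dots,d-1\}$, and for the reflected data with $S=\{d\}$. On the block $[-te_k,v]$ that it supplies, the hinge terms with indices outside $S$ vanish. The average of the data is thus the average in Proposition 1, plus $m\bar b$ in the first problem and minus $m\bar b$ in the second. Here $\bar b$ is the average of $b$ over the block in its original position.

*Step 1: the term $m\bar b$ in setting (II).* Let
$$P=\prod_{k\notin S}\Big(1\vee\frac{v_k+1}w\Big),\qquad Q=\prod_{k\notin S}\Big(1\vee\frac w{v_k+1}\Big).$$
In the second problem, $\bar b\le2^d/P$, because $b(i)=0$ whenever $i_k\le-2w$ for some $k<d$.

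In the first problem, $1-\bar b\le1/P$ if $t\le w$. If $t>w$ and $P>1$, the explicit form of $h$ for a power function gives
$$w<Ch\lambda^\chi\lesssim\big(1\vee wP^{-1/(2\beta+d-1)}\big)(2+\log P)^\chi.$$
Since $P\le N+1$ and $w$ grows like a power of $N$, this forces $P\lesssim1$. So $1-\bar b\lesssim1/P$ in all cases.

In both problems, $\omega(w^{d-s})\asymp w^{-d/2}$, $A=w^{d-s}P/Q$ and $\lambda\le2+\log(PQ)$. Two applications of (A.4) give
$$\omega\lambda^{-\chi}\gtrsim w^{-d/2}P^{-1/2}Q^\theta(2+\log(PQ))^{-\chi}\gtrsim w^{-d/2}/P.$$
None of these constants depends on $\epsilon$. For small $\epsilon$, the errors $m(1-\bar b)$ and $m\bar b$, in their respective problems, are therefore at most half the lower bound of Proposition 1.

*Step 2: a lower bound for every vertex.* We have $\lambda\le2+\log(A_*/A)$. By Step 1 and (A.4), in either setting and for all $v$,
$$\max_u\bar Y|_{[-u,v]}-m\gtrsim\omega\rho^{\theta/2}\lambda^{-\chi}\gtrsim\omega_+\,(\rho A_*/A)^{\theta/2}. \tag{A.6}$$
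The same holds for the reflected data, with $m$ deleted and $\omega_-$ in place of $\omega_+$.

*Step 3: one good vertex.* Take $v_k^*=\lceil h_+\rceil-1$ for $k<d$, and $v_d^*=N$. Then $G(v_k^*)\le\omega_+$ for $k<d$, and $\pi(v^*+\mathbf 1)\ge\omega_+^{-2}$. By (A.1) and Lemma 1,
$$\hat f_n^+\le m+(d-1)\omega_++\Xi(v^*+\mathbf 1)=m+O_{\mathbf P}(\omega_+).$$
Comparing with (A.6) at $v=\hat v$ gives $\hat f_n^+-m\asymp\omega_+$, $\rho\lesssim1$ and $A\gtrsim A_*$, with probability as close to one as desired. These are the claims about $\hat f_n^+$ and $\hat v$. The reflected problem is handled in the same way, using $mb\ge0$ for the upper bound.

Finally, $n_{\hat u,\hat v}\ge(\hat v_d+1)\prod_{k<d}(\hat u_k+1)$. ∎

### A.3. Proof of the lower bound in Theorem 1, and of Corollary 1

Use setting (II). The hinge terms in (A.5) have $\beta$-Hölder norm $O(L_0)$. The last term has norm $O(m(M/w)^\beta)=O(\epsilon)$. So $f_0\in\mathcal F_d(\beta,L/2)$ if $L_0$ and then $\epsilon$ are chosen small.

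By (A.4), $m/\omega_\pm\gtrsim(N/w)^{\theta(d-s)}$, which grows like a positive power of $n$. Apply Proposition 2 with failure probability $(1-\delta)/2$. With probability greater than $\delta$, for large $n$,
$$\hat f_n\ge m/3,\qquad T_n\gtrsim\sqrt n\,w^{-d/2}\asymp n^{d/(4\beta+2d)}.$$
This proves the lower bound.

On the same event, $\hat f_n^+\ge m$, $|B^+|\ge|[0,\hat v]|\gtrsim\omega_+^{-2}$ and $|B^-|\ge|[-\hat u,0]|\gtrsim\omega_-^{-2}$. This proves Corollary 1 for the second and third intervals. The first follows from the second by reflection. ∎

### A.4. Proof of the upper bound in Theorem 1

Move $x_0$ to the origin and let $f=f_0\in\mathcal F_d(\beta,L)$. Constants depend only on $d,\beta,L$ unless otherwise indicated.

Let $Q'\subset Q$ be boxes, possibly degenerate, such that each side of $Q'$ is at least a quarter of the corresponding side of $Q$. Every polynomial $p$ of degree less than $\beta$ satisfies $\operatorname{osc}_Qp\le C_0\operatorname{osc}_{Q'}p$, for some $C_0\ge1$. This follows from affine invariance and the equivalence of norms in finite dimensions. By Taylor's theorem, there is $L_1$ such that, with $m=L_1r^\beta$ and $0<r\le1/2$,
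$$\operatorname{osc}_Qf\le C_0\operatorname{osc}_{Q'}f+m/4\qquad\text{whenever also }Q\subset[-r,r]^d. \tag{A.7}$$

*Step 1: an oracle block.* Put $\phi_k(y)=f(ye_k)-f(-ye_k)$. Let $h_k\in(0,r]$ be the unique solution of
$$\phi_k(h_k)/m+h_k/r=1.$$
It is continuous in $r$, and is bounded below by a positive constant when $r=1/2$. Set $V=\prod_k(1+Mh_k)$. For large $n$, we may choose $r$ so that $m^2V=1$. Since $V\le(1+Mr)^d$, this gives
$$r\gtrsim n^{-1/(2\beta+d)}. \tag{A.8}$$

Let $Q_j=\prod_{k\le j}[-h_k,h_k]\times\{0\}^{d-j}$. Consider its sub-box on which $x_k\ge0$ for $k<j$ and $x_j\le0$. There, monotonicity gives $-m\le f\le\operatorname{osc}_{Q_{j-1}}f$. By (A.7) and induction on $j$, $|f|\le Cm$ on $Q_d$.

Let $u_k^*=\lfloor Mh_k\rfloor$, so that $\pi(u^*+\mathbf 1)\ge2^{-d}V$. By Lemma 1, there is $K=K(\delta,d)$ such that $\Xi(u^*+\mathbf 1)\le Km$ with probability at least $1-\delta$. We work on this event. By (A.1) and its reflection,
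$$|\hat f_n^\pm|\le(C+K)m. \tag{A.9}$$

*Step 2: growth along a short side.* Fix $k$ and an integer $J\ge1$, and suppose that $y\equiv2^Jh_k\le r$. Then $\phi_k(h_k)\ge m/2$. For $h_k\le t\le r/2$, apply (A.7) to the segments $[t,2t]e_k\subset[-2t,2t]e_k$. It gives $\phi_k(2t)-\phi_k(t)\ge\phi_k(t)/(2C_0)$, so
$$\phi_k(y)\ge\big(1+(2C_0)^{-1}\big)^Jm/2.$$

Let $z$ have coordinates $z_k=0$ and $z_l=-h_l$ for $l\ne k$. Then $|f(z)|\le Cm$. We now use (A.7) on the $k$th axis, then monotonicity, and then (A.7) on the parallel line through $z$:
$$\phi_k(y)\le-C_0f(-ye_k)+Cm\le-C_0f(z-ye_k)+Cm\le C_0^2f(z+ye_k)+Cm.$$
Thus $f(z+ye_k)/m$ exceeds any given constant once $J$ is large.

Suppose now that $\hat v_k\ge2My$. At least a quarter of the points of $[-u^*,\hat v]$ have $k$th coordinate at least $y$. At those points $f\ge f(z+ye_k)$, and at the others $f\ge-Cm$. By (A.1),
$$\hat f_n^+\ge\tfrac14f(z+ye_k)-(C+K)m.$$
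This contradicts (A.9) if $J=J(\delta,d,\beta,L)$ is large.

*Step 3: conclusion.* For this $J$ and each $k$, either $2^Jh_k>r$ or $\hat v_k<2^{J+1}Mh_k$. Since $\hat v_k\le M$ and $r\le1$, both alternatives give $\hat v_k\le2^{J+1}Mh_k/r$. The same holds for $\hat u_k$ by reflection. Hence $n_{\hat u,\hat v}\le(2^{J+2}/r)^dV$. Together with $m^2V=1$, (A.8) and (A.9), this gives
$$T_n\le(C+K)(2^{J+2}/r)^{d/2}\lesssim n^{d/(4\beta+2d)}.\qquad∎$$

### A.5. Proof of Theorem 2

Use setting (I). Proposition 2 gives $n_{\hat u,\hat v}\asymp_{\mathbf P}n$. By (A.3),
$$\sqrt n\,\omega_+\asymp(N/h_+)^{(d-1)/2}\to\infty.$$
For $g(t)=t_+^\beta$ with $\beta\ge1/2$, we have $h_+\asymp N^{(2\beta-1)/(2\beta+d-1)}$, which gives the stated exponent. It therefore suffices to show that $|\hat f_n|\asymp_{\mathbf P}\omega_+$.

*The case $d\ge3$.* Let $\varrho=\omega_-/\omega_+$. Then
$$\varrho^2=\Big(\frac{h_+}{N+1}\Big)^{d-2}\frac{h_+}{h_-}.$$
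If $h_-<h_+$, then $\varrho\le G(h_-)/G(h_+)\le(h_-/h_+)^\kappa$. In either case, $\varrho^2\le o(1)(1\vee\varrho^{-1/\kappa})$. So $\varrho\to0$, and Proposition 2 gives the claim.

*The case $d=2$.* Now $\omega_+=\omega_-=\omega$ and $h_+=h_-=h$, and we must exclude cancellation between $\hat f_n^+$ and $\hat f_n^-$. Work on the event of Proposition 2, and let $\ell$ be the number of points on the first side of $B^+$.

By (A.1) and Lemma 1, the average of $f_0$ over $[0,\hat v]$ is $O_{\mathbf P}(\omega)$. Its average over $B^+$ is at most $(\hat v_1+1)/\ell$ times that average. If $\ell\ge Kh$, we obtain
$$\omega/C\le\hat f_n^+\le O_{\mathbf P}(\omega)/K+\Xi(Kh,N/C).$$
The last term is $O_{\mathbf P}(\omega/\sqrt K)$, uniformly in $K$. For large $K$, it follows that $B^+$ lies in the strip $\Sigma=\{i\in\{-N,\dots,N\}^2:|i_1|\le Kh\}$ with probability as close to one as desired. Note that $|\Sigma|\lesssim K\omega^{-2}$.

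Write $\xi=\xi^\perp+Z|\Sigma|^{-1/2}\mathbf 1_\Sigma$, where $Z$ is standard normal and independent of $\xi^\perp$. Given $\xi^\perp$, both estimators are continuous, piecewise linear and nondecreasing in $Z$. Wherever $B^+\subset\Sigma$, apart from finitely many values of $Z$, the slope of $\hat f_n$ is at least $|\Sigma|^{-1/2}/2$. Hence, for every $\eta>0$,
$$\mathbb P\big(|\hat f_n|\le\eta\omega,\ B^+\subset\Sigma\big)\le4\eta\omega|\Sigma|^{1/2}\lesssim\eta\sqrt K.$$
Letting $\eta\downarrow0$ completes the proof. ∎

### A.6. Proof of Theorem 3

Let $H$ be continuous and nondecreasing on $[0,1]$. For $x\in(0,1)^d$, let $[x_k-p_k,x_k+q_k]$ be the largest interval containing $x_k$ on which $H$ is constant. Call $x$ a *$\tau$-corner* of $H$ if, for some $\ell>0$, all the ratios
$$\frac{p_k}\ell,\quad\frac{q_k}{\tau^2\ell}\quad(k<d),\qquad\frac{p_d}{\tau\ell},\quad\frac{q_d}\ell$$
lie in $[1/2,1]$.

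**Lemma 3.** *For each $\delta>0$ there are $c,\tau_0>0$, depending only on $d$ and $\delta$, with the following property. If $f_0(x)=\sum_kH(x_k)$, $\tau\le\tau_0$ and $x$ is a $\tau$-corner of $H$, then*
$$\liminf_n\mathbb P\big(T_n(x)\ge c/\tau\big)\ge1-\delta.$$

*Proof.* Assume $f_0(x)=0$, and put $\omega_+=(n\pi(q))^{-1/2}$ and $\omega_-=(n\pi(p))^{-1/2}$. Shift the indices so that $0$ is the largest design point below or equal to $x$. The upper vertices then correspond to indices $v\ge0$, and all lower indices $-u\le0$ are admissible.

Choose the upper vertex $x+q$. All the resulting blocks lie where $f_0\le0$, and for large $n$ they contain a fixed block with at least $Mq_k/2$ points on side $k$. By Lemma 1, translated, $\hat f_n^+(x)\le C\omega_+$ with probability at least $1-\delta/8$.

Next consider the cells $D(a)$ with $a\le8Mq$, and let $\Delta=\pi(8Mq)/\pi(a)\ge1$. All ratios $p_k/q_k$ are at least $\tau^2/2$, and one of them is at least $1/(2\tau)$. So
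$$\max_k\frac{Mp_k}{a_k}\ge\frac1{16}\big(\tau^{-1}\vee\tau^2\Delta^{1/d}\big)\ge\frac1{16}\tau^{-1/4}\Delta^{1/(4d)}.$$
Apply Lemma 2 in a maximizing direction $k$, with $K=K_0\Delta^{1/(4d)}$. The failure probabilities sum to at most $CK_0^{-\gamma}$, which is at most $\delta/8$ for large $K_0$.

If $\tau^{-1/4}\ge32K_0$, then $t\le Mp_k/2$. So, for large $n$, the block $[-te_k,v]$ lies in the lattice and $f_0\ge0$ on it. Therefore, for all $v$ in these cells,
$$\max_u\bar Y|_{[-u,v]}\ge(K\pi(a))^{-1/2}\ge c\,\omega_+\Delta^{1/4}.$$

For any remaining $v$, some $v_k+1$ exceeds $8Mq_k$. For large $n$, we have $f_0\ge0$ on $[0,v]$, and $f_0\ge H(x_k+2q_k)-H(x_k)>0$ on at least half of it. By Lemma 1, the error averages over these blocks tend to zero uniformly in probability. So, with probability tending to one, no such $v$ is the minimizer.

Consequently, for large $n$ and with probability at least $1-\delta/2$,
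$$c\,\omega_+\le\hat f_n^+(x)\le C\omega_+,\qquad\hat v(x)-x\ge cq,$$
where $c,C$ depend only on $d$ and $\delta$. The ratios $q_k/p_k$ satisfy the same two conditions that we used for $p_k/q_k$. Reflection therefore gives $|\hat f_n^-(x)|\le C\omega_-$ and $x-\hat u(x)\ge cp$ with the same probability.

Now $\omega_-/\omega_+\lesssim\tau^{1/2}$, so $\hat f_n(x)\gtrsim\omega_+$ for small $\tau$. Also $n_{\hat u,\hat v}(x)\gtrsim n\ell^d$ and $\omega_+\ge\tau^{-(d-1)}(n\ell^d)^{-1/2}$. The lemma follows. ∎

*Proof of Theorem 3.* Let
$$U_j=\Big\{t\in[0,1]:\ \operatorname{dist}(t,2^{-j}\mathbb Z)<\frac{\epsilon\,4^{-j}}{2d}\Big\},\qquad U=\bigcup_{j\ge1}U_j.$$
The set $E=([0,1]\setminus U)^d$ has measure at least $1-\epsilon$. Choose $H_j\in C^\infty[0,1]$ with $H_j'>0$ on $U_j$ and $H_j'=0$ elsewhere. For positive numbers $\zeta_j$ to be chosen, put
$$H^{(j)}=\sum_{i\le j}\zeta_iH_i,\qquad f^{(j)}(x)=\sum_kH^{(j)}(x_k).$$

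Removing $U_1,\dots,U_j$ from a dyadic interval of length $2^{-j}$ leaves either nothing or a single interval. This remainder is a maximal interval of constancy of $H^{(j)}$. By Lebesgue's density theorem, for almost every $t\notin U$, the remainder containing $t$ fills a fraction $1-o(1)$ of its dyadic interval as $j\to\infty$.

By ergodicity of the doubling map, for almost every $x$, the sequence $2^jx\bmod1$ visits each nonempty open subset of the cube infinitely often. Consider its visits near $(1-\frac34\tau^2,\dots,1-\frac34\tau^2,\frac34\tau)$. They show that, for each $\tau\le1/2$, almost every $x\in E$ is a $\tau$-corner of $H^{(j)}$ for infinitely many $j$.

By Lemma 3, for each integer $l\ge1$ there is $\tau_l\le1/2$ such that $\limsup_n\mathbb P(T_n(x)\le l)<1/l$ at every $\tau_l$-corner. Set $\zeta_1=1$, and suppose that $\zeta_1,\dots,\zeta_j$ have been chosen. Call $x$ *exceptional* for a sample size $n$ if, for some $l\le j$, it is a $\tau_l$-corner of $H^{(j)}$ and
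$$\mathbb P_{f^{(j)}}(T_n(x)\le l)\ge1/l.$$
By dominated convergence, there is a sample size $n_j$, larger than the earlier ones, whose exceptional set has measure at most $2^{-j}$. Then choose $\zeta_{j+1}>0$ with $\zeta_{j+1}\|H_{j+1}\|_{C^{j+1}}\le2^{-j-1}/n_j$.

The sum $H=\sum_j\zeta_jH_j$ is $C^\infty$, and it is strictly increasing because $U$ is dense. Also $\|f_0-f^{(j)}\|_\infty\le d/n_j$. The statistic $T_n$ is unchanged when a constant is added to the regression function. So at sample size $n_j$, the laws of $T_{n_j}(x)$ under $f_0$ and $f^{(j)}$ differ by $O(n_j^{-1/2})$ in total variation.

By the Borel–Cantelli lemma, almost every $x$ is exceptional for only finitely many $n_j$. Hence, for almost every $x\in E$ and every $l$,
$$\liminf_n\mathbb P_{f_0}(T_n(x)\le l)\le1/l.$$
Let $l\to\infty$. ∎

## Appendix B. Proofs in Section 3

Give the design point of interest the index $0$, write $f_i=f_0(X_i)$, and assume $f_0(X_0)=0$. Write $\hat\mu$ for the fitted value there, and $W_j=\xi_1+\dots+\xi_j$. In $d=1$, the two block estimators coincide at design points. So (A.1) and its reflection give, for all $u,v\ge0$,
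$$\bar Y|_{[-u,\hat v]}\le\hat\mu=\bar Y|_{[-\hat u,\hat v]}\le\bar Y|_{[-\hat u,v]}. \tag{B.1}$$

### B.1. Proof of Theorem 4(1)

For $a\ge0$ and an integer $\ell\ge1$, let $\mathcal E(a,\ell)$ be the event that some $v\ge\ell$ satisfies $W_j\ge(j/v)W_v-a$ for all $1\le j\le v$.

**Lemma 4.** *$\mathbb P(\mathcal E(a,\ell))\le C(a+1)/\sqrt\ell$.*

*Proof.* We first show that, for $\lambda>0$,
$$\mathbb P(W_j+\lambda j\ge-a\text{ for all }j)\le\lambda(2a+3). \tag{B.2}$$
We may assume $\lambda\le1$. Let $\tau$ be the first $j$ at which the inequality fails. Wald's likelihood ratio identity gives
$$\mathbb E\big[e^{-2\lambda(W_\tau+\lambda\tau)};\ \tau<\infty\big]=1.$$
The normal law has an increasing hazard rate. So the overshoot below $-a$ is conditionally stochastically at most $|Z|$, where $Z$ is standard normal. As $\mathbb Ee^{2\lambda|Z|}\le e^{3\lambda}$, we get $\mathbb P(\tau<\infty)\ge e^{-\lambda(2a+3)}$, which proves (B.2).

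The bridge $b_j=W_j-jW_\ell/\ell$, $j\le\ell$, is independent of $(W_v)_{v\ge\ell}$. By Lemma 1, the event $\inf_{v\ge\ell}W_v/v\ge-C/\sqrt\ell$ has probability at least $1/2$. Intersecting with this event and using (B.2), we obtain for $z\ge0$
$$\mathbb P\big(b_j\ge-a-jz/\sqrt\ell\text{ for all }j\le\ell\big)\le2(2a+3)(z+C)/\sqrt\ell.$$
On $\mathcal E(a,\ell)$, the event on the left holds with $z=\sqrt\ell\sup_{v\ge\ell}(W_\ell/\ell-W_v/v)$. This $z$ is independent of the bridge and has bounded mean. Integrate over it. ∎

Let $a=\sum_{i=-\hat u}^0(Y_i-\hat\mu)$, which is nonnegative by (B.1). Also by (B.1), $\sum_{i=1}^j(Y_i-\hat\mu)\ge-a$ for all $j$, with equality at $j=\hat v$. Since the partial sums of $(f_i)$ are convex, it follows that
$$\hat v\ge\ell\ge1\quad\text{implies}\quad\mathcal E(a,\ell)\ \text{ and }\ \hat\mu\ge\bar Y|_{[1,\hat v]}. \tag{B.3}$$

For $\mu>0$, let $A_\mu=\sup_{u\ge0}\sum_{i=-u}^0(\xi_i-\mu)$. The exponential martingale gives $\mathbb E(A_\mu)_+\le1/(2\mu)$, and Lemma 1 gives $\mathbb P(A_\mu\ge0)\le C/\mu$. On $\{\hat\mu\ge\mu\}$ we have $0\le a\le A_\mu$. As $A_\mu$ is independent of $W$, Lemma 4 yields
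$$\mathbb P(\hat\mu\ge\mu,\ \hat v\ge\ell)\le C/(\mu\sqrt\ell). \tag{B.4}$$

It suffices to bound $\mathbb P(\hat\mu\sqrt{\hat v}>t)$ and $\mathbb P(\hat\mu\sqrt{\hat u+1}>t)$ by $C/t$ for integers $t\ge3$. Negative values of $\hat\mu$ then follow by reflection. Set $f_i=\infty$ to the right of the design.

*The right part of the block.* Let $\ell$ be the smallest positive integer with $\bar f|_{[1,\ell]}\ge t/(2\sqrt\ell)$.

If $1\le\hat v<\ell$, then (B.1) gives $\hat\mu\le\bar f|_{[1,\ell-1]}+\Xi(\ell-1)$. So $\hat\mu\sqrt{\hat v}>t$ forces $\sqrt{\ell-1}\,\Xi(\ell-1)>t/2$, which has probability at most $Ce^{-t^2/C}$.

If $\hat v\ge\ell$, then (B.3) and Lemma 1 give $\hat\mu\ge t/(4\sqrt\ell)$ outside an event of probability $Ce^{-t^2/C}$. Now (B.4) bounds the remaining probability by $C/t$.

*The left part of the block.* Let $\ell$ now be the smallest positive integer with $f_\ell\ge\ell^{-1/2}$, and put $\mu=\ell^{-1/2}/2$. We use $\hat\mu\le\bar\xi|_{[-\hat u,0]}$, which follows from (B.1), and distinguish four cases.

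- If $\hat u+1<\ell$, then $\hat\mu\le f_{\ell-1}+\Xi(\ell)\le\sqrt{2/\ell}+\Xi(\ell)$. This case contributes at most $Ce^{-t^2/C}$.
- If $\ell\le\hat u+1\le t^2\ell$, apply Lemma 1 to $O(\log t)$ dyadic ranges of $\hat u+1$. This contributes at most $Ce^{-t^2/C}\log t$.
- If $\hat u\ge t^2\ell$ and $\hat\mu>\mu$, then $\Xi(t^2\ell)>\mu$. This has probability at most $Ce^{-t^2/C}$.
- If $\hat u\ge t^2\ell$ and $\hat\mu\le\mu$, use the reflection of (B.3). In it, the role of $a$ is played by
$$\sum_{i=0}^{\hat v}(\hat\mu-Y_i)\le2\mu\ell+\sup_{v\ge0}\Big(\sum_{i=0}^v(-\mu-\xi_i)\Big)_+.$$
The right side is independent of $(\xi_i)_{i<0}$ and has mean at most $2\sqrt\ell$. By Lemma 4, this case contributes at most $C/t$.

Adding the bounds completes the proof. ∎

### B.2. Proof of Theorem 4(2)

Let $K=2t$, $k=\lceil N/K^2\rceil$ and $\mu=k^{-1/2}$, so that $\mu\sqrt N\to K$. First consider the step function with $f_i=\mu\mathbf 1_{i\ge1}$. Put $A=\max_{0\le u\le N}\sum_{i=-u}^0(\xi_i-\mu)$.

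The event $\sqrt k\le A\le\sqrt N$ has probability at least $\mathbb P(Z\ge2)-e^{-2\mu\sqrt N}$, which exceeds $0.02$ for large $n$. It is independent of the event
$$\min_{j\le N/2}W_j>-\sqrt k,\qquad\min_{j\le N}W_j>-2\sqrt N,\qquad W_N<-\sqrt N. \tag{B.5}$$
To bound the probability of (B.5), write $W_j=\sqrt N\,\mathbb B(j/N)$ for a Brownian motion $\mathbb B$. By the reflection principle,
$$\mathbb P\Big(\min_{[0,1/2]}\mathbb B>-1/K,\ \mathbb B(1/2)\in[0,1]\Big)\ge c/K.$$
From any such position, $\mathbb B$ stays above $-2$ until time $1$ and ends below $-1$ with probability bounded away from zero. So (B.5) has probability at least $c/K$.

On the intersection of the two events, (B.1) and $A+W_N<0$ give $\hat\mu<\mu$. If $\hat v\le N/2$, then $A+W_{\hat v}>0$, and (B.1) would give $\hat\mu>\mu$. Hence $\hat v>N/2$. By (B.3), $\hat\mu\ge\mu-4/\sqrt N$. As $K\ge20$, for large $n$ we get
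$$T_n(x_0)\ge\frac{K-4-o(1)}{\sqrt2}>t.$$

Finally, replace the step by $\mu\,\psi((x-x_0)\log n)$. This function lies in $\mathcal F_1(\beta,L)$ for large $n$ and vanishes at $x_0$. The squared Euclidean distance between the two mean vectors is at most $\mu^2n/\log n$, which tends to zero. The two laws of the data therefore differ by $o(1)$ in total variation. ∎
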